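# The Limits of Subspace Stitching in Mixed Membership Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many node groups can be used when mixed memberships are learned from a chain of queried blocks. The `BeQuec` algorithm of Ibrahim and Fu splits $N$ nodes into $L$ groups and queries $\Theta(N^2/L)$ edges. Its error bound is exponential in $L$, and so covers only $L=O(\log N)$. We determine the error of this algorithm, including the constants. At edge density $\rho$, for patterns that change reference group at every step and use few diagonal blocks, the squared subspace error is asymptotic to
$$\sum_{k=1}^K\Big(\frac{\lambda_kL}{N\rho}+1-\frac{\tanh x_k}{x_k}\Big),\qquad x_k=\frac{\lambda_kL^2}{4N\rho},$$
with explicit $\lambda_k>0$. The guarantee therefore extends to $L=o(\sqrt{N\rho})$ and no further. The block-tridiagonal pattern has the same threshold. We then let the membership matrix of a group have rank $K-1$ in place of $K$. We construct identifiable, locally well-conditioned instances on which every estimator pays a factor exponential in $L$, so that the restriction $L=O(\log N)$ becomes necessary.

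## 1. Introduction

Graph clustering is often performed on graphs that are too costly to observe in full. Ibrahim and Fu [1] proposed a systematic query scheme for the mixed membership model [2]. The nodes are divided into $L$ groups, and about $2L$ blocks of the adjacency matrix are queried. Their algorithm, `BeQuec`, computes local singular subspaces and stitches them together by least squares.

The query cost is inversely proportional to $L$, so the value of the scheme depends on how large $L$ can be. The error bound in [1] grows exponentially with $L$. It certifies only a logarithmic saving over observing the whole graph. This leaves two questions: how large can $L$ really be for this algorithm, and is the exponential factor ever necessary?

**Contributions.** We answer both questions.

- **Exact Error Formula.** Under the model of [1], we compute the error of `BeQuec` for every query pattern when $L=O(\sqrt{N\rho})$ (Theorem 1). For a natural class of patterns, we obtain a closed form that remains valid for larger $L$ (Theorem 2).
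- **Sharp Query Complexity of `BeQuec`.** For dense graphs and the block-tridiagonal pattern, the algorithm learns the memberships consistently if and only if $L=o(\sqrt N)$ (Corollary 1). Its requirement is thus $\omega(N^{3/2})$ queries, compared with $\Omega(N^2/\log N)$ in [1].
- **Exponential Lower Bound for All Estimators.** If groups may lose a single rank, the worst-case error is exponential in $L$, even though each group is compared with two groups that are jointly well conditioned. An exponential upper bound also holds (Theorem 3).

**Notation.** The spectral norm, Frobenius norm, pseudo-inverse and $k$th largest singular value of $X$ are $\|X\|$, $\|X\|_F$, $X^\dagger$ and $\sigma_k(X)$. Vertical stacking is written $[X;Y]$. Positive constants $c,C$ may change from line to line. They never depend on $N$, $L$, $\rho$ or the pattern. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one.

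## 2. Problem Statement

Node $i\in[N]$ has a membership vector $\mathbf m_i$ in the probability simplex of $\mathbb R^K$. It is an *anchor* if $\mathbf m_i$ is a vertex of the simplex. Put $M=[\mathbf m_1,\dots,\mathbf m_N]$ and $P=M^\top BM$, where $B$ is symmetric with entries in $[0,\rho]$ and $0<\rho\le1$. The adjacency matrix $A$ is symmetric with zero diagonal. Given $M$, the entries $A(i,j)\sim\mathrm{Bernoulli}(P(i,j))$ with $i<j$ are independent.

The nodes form $L\ge2$ groups of size $n=N/L$. Write $M_u$ and $A_{uv}$ for the corresponding blocks. We number the groups in the order in which the edge query principle of [1] visits them. A *pattern* is then a sequence of *reference groups* $m_1,\dots,m_L\in[L]$. The queried blocks are $A_{r,m_r}$ for $r\le L$, $A_{r+1,m_r}$ for $r<L$, and their transposes.

`BeQuec` works as follows. For $r<L$, let $[X_r;Y_r]$ be the top-$K$ left singular vectors of $[A_{r,m_r};A_{r+1,m_r}]$. With $T=\lfloor L/2\rfloor$, set $\hat U_T=X_T$, $\hat U_{T+1}=Y_T$, and
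$$\hat U_{r+1}=Y_rX_r^\dagger\hat U_r\quad(r>T),\qquad \hat U_r=X_rY_r^\dagger\hat U_{r+1}\quad(r<T).\tag{1}$$
Let $\hat U=[\hat U_1;\dots;\hat U_L]$. The successive projection algorithm (SPA) [14] selects $K$ rows of $\hat U$, which form a matrix $\hat G$. The output is $\hat M=\hat G^{-\top}\hat U^\top$.

Let $\mathcal P$ and $\hat{\mathcal P}$ be the orthogonal projectors onto $\mathrm{range}(M^\top)$ and $\mathrm{range}(\hat U)$. We use the losses
$$\mathrm{Err}=\tfrac1{\sqrt2}\|\hat{\mathcal P}-\mathcal P\|_F,\qquad \mathrm{RE}=N^{-1/2}\min_\Pi\|\hat M-\Pi M\|_F,$$
where $\Pi$ ranges over permutation matrices. Thus $\mathrm{Err}^2\in[0,K]$ is the sum of the squared sines of the principal angles. Two scales will recur:
$$d=n\rho=\frac{N\rho}L,\qquad \tau=\frac Ld=\frac{L^2}{N\rho}.$$

### 2.1 Motivating Examples

- **Example 1: Local Queries.** The *tridiagonal* pattern has $m_r=r+1$ for $r<L$. It compares each group only with itself and its neighbours, and it is the pattern used in the real-data experiments of [1]. The *shifted* pattern $m_r=r+2 \pmod L$ is similar but avoids diagonal blocks.
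- **Example 2: Rank-Deficient Groups.** The analysis in [1] needs $\mathrm{rank}(M_u)=K$ for every group. This fails if, for instance, two clusters have equal weight in every node of a group. It also fails when $n<K$, a regime that [1] proposes for future work.

### 2.2 Prior Work

For fixed $B/\rho$, the subspace error bound in Theorem 2 of [1] has order $(K\gamma^2)^{L/2}d^{-1/2}$, where $\gamma\ge1$ is the largest condition number of an $M_u$. Sequential alignment is also used in matrix completion and data integration [3–6], and [4] remarks on the exponential dependence of its own bound.

The closest improvement is by Zheng and Tang [7]. For a different algorithm and bounded noise, they show that the error stays at the single-block level when $L\lesssim\sqrt{n/\log n}$, that is, up to about $N^{1/3}$ blocks. Zheng, De and Kunisky [8] compare alignment methods in a simplified synchronization model and prove rank-one lower bounds for detection. Chen, Xi and Yu [9] give pattern-dependent lower bounds for additive and rank-one matrices. We know of no earlier exact error formula for least-squares stitching, and of no earlier exponential lower bound for all estimators in this model.

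We use several known ideas. Regression on noisy covariates is biased towards zero [10], while reverse regression is biased the other way [11]. Higher-order expansions of singular subspaces are standard; see [12]. Our example treats prescribed inner products as a linkage, following the analogy between matrix completion and rigidity in [13].

## 3. Main Results

### 3.1 Main Idea – A Toy Example

The following calculation is informal. Take $K=1$, so that the target is a constant vector. Group $r$ is estimated twice, by $Y_{r-1}$ and by $X_r$. After rescaling, these are $\mathbf 1+e'$ and $\mathbf 1+e$, where the noise entries have variance about $\lambda/d$ for a constant $\lambda$.

If $m_{r-1}\ne m_r$, the two noise vectors come from different blocks. The stitching coefficient is then
$$X_r^\dagger Y_{r-1}=\frac{(\mathbf 1+e)^\top(\mathbf 1+e')}{\|\mathbf 1+e\|^2}\approx1-\frac\lambda d .$$
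Each stitch shrinks the estimate slightly. The output decays like $e^{-\lambda|r-T|/d}$ away from the middle group, so it is close to a constant vector only if $L\ll d$.

### 3.2 Performance Analysis: Full-Rank Groups

**Assumption 1.** The $\mathbf m_i$ are i.i.d. from a fixed law with $S=\mathbb E[\mathbf m\mathbf m^\top]\succ0$. We have $B=\rho B_0$, where $B_0$ is fixed and nonsingular with entries in $[0,1)$. The parameters $L$ and $\rho$ may vary with $N$, subject to $d\ge C_0\log N$ for a sufficiently large constant $C_0$.

Every Dirichlet law, as used in [1], is allowed. For independent copies $\mathbf m,\mathbf m'$ and $p=\mathbf m^\top B_0\mathbf m'$, define
$$\Psi=\mathbb E[p(1-\rho p)\,\mathbf m\mathbf m^\top],\qquad \Gamma=S^{-1}B_0^{-1}S^{-1}\Psi S^{-1}B_0^{-1},$$
$$\Psi_0=\mathbb E[(\mathbf m^\top B_0\mathbf m)\,\mathbf m\mathbf m^\top],\qquad \Xi=S^{-1}\Psi_0S^{-1}B_0^{-1}.$$
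All entries of $B_0\mathbb E\mathbf m$ are positive and $1-\rho p\ge c$. Hence $cS\preceq\Psi\preceq S$. It follows that $S^{1/2}\Gamma S^{-1/2}$ is symmetric, and its eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ lie in $[c,C]$. The matrix $\Gamma$ describes the shrinkage in the toy example. The matrix $\Xi$ accounts for the zero diagonal of $A$.

For $1<r<L$, let $r^+$ be the next group in the direction of stitching. Let $m_r^{\rm in}$ and $m_r^{\rm out}$ be the references used on reaching and on leaving group $r$. That is,
$$(r^+,m_r^{\rm in},m_r^{\rm out})=\begin{cases}(r+1,\ m_{r-1},\ m_r),&r>T,\\ (r-1,\ m_r,\ m_{r-1}),&r\le T.\end{cases}$$
Put
$$\Gamma_r=1\{m_r^{\rm in}\ne m_r^{\rm out}\}\,\Gamma+\rho\big(1\{m_r^{\rm in}=r\}-1\{m_r^{\rm out}=r\}\big)\Xi.\tag{2}$$
Define the deterministic *profile* by $\Phi_T=\Phi_{T+1}=I$ and $\Phi_{r^+}=e^{-\Gamma_r/d}\Phi_r$. With $\bar\Phi=L^{-1}\sum_r\Phi_r$, let
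$$\Omega_0=\frac1L\sum_r\Phi_r^\top S\Phi_r,\qquad \Omega_1=\frac1L\sum_r(\Phi_r-\bar\Phi)^\top S(\Phi_r-\bar\Phi).$$

**Theorem 1 (Every Pattern).** *Under Assumption 1, if $\tau=O(1)$, then for every pattern the output of `BeQuec` satisfies*
$$\mathrm{Err}^2=\frac{\operatorname{tr}\Gamma}{d}+\operatorname{tr}(\Omega_0^{-1}\Omega_1)+o_P\Big(\frac1d+\tau^2\Big).$$
*In particular, $\mathrm{Err}=O(d^{-1/2}+\tau)$ w.h.p.*

The proof is in Appendix A. Call a pattern *sweeping* if $m_r\ne m_{r-1}$ for all $1<r<L$. Call it *diagonal-light* if
$$\rho\cdot\#\{r<L: m_r\in\{r,r+1\}\}=o(L).$$
The shifted pattern has both properties for $L\ge3$. Every pattern is diagonal-light when $\rho\to0$.

**Theorem 2 (Closed Form).** *Under Assumption 1, for sweeping, diagonal-light patterns, and with no restriction on $\tau$,*
$$\mathrm{Err}^2=(1+o_P(1))\sum_{k=1}^K\Big(\frac{\lambda_k}d+1-\frac{\tanh(\lambda_k\tau/4)}{\lambda_k\tau/4}\Big).$$

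The proof is in Appendix B. Since $1-\tanh(x)/x\sim x^2/3$ as $x\to0$, there are three regimes.

| Number of groups | $\mathrm{Err}^2$ is asymptotic to | Behaviour |
|---|---|---|
| $L\ll(N\rho)^{1/3}$ | $\operatorname{tr}(\Gamma)\,L/(N\rho)$ | Local noise dominates |
| $(N\rho)^{1/3}\ll L\ll(N\rho)^{1/2}$ | $\operatorname{tr}(\Gamma^2)\,L^4/(48N^2\rho^2)$ | Stitching bias dominates |
| $L\gg(N\rho)^{1/2}$ | $K$ | The output is asymptotically orthogonal to the truth |

The same order of error holds for more patterns, and it carries over to the memberships.

**Corollary 1 (Threshold).** *Let Assumption 1 hold. Suppose that the pattern is tridiagonal, or that it is diagonal-light and every run of equal consecutive $m_r$ has length at most a fixed $h$. Then w.h.p.*
$$c\min\{1,d^{-1/2}+\tau\}\le\mathrm{Err}\le C\min\{1,d^{-1/2}+\tau\},\qquad \mathrm{RE}\ge c\,\mathrm{Err},$$
*where $c$ may depend on $h$. If $\rho$ is fixed and the law is Dirichlet, then $\mathrm{RE}\to0$ in probability if and only if $L=o(\sqrt N)$.*

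The proof is in Appendix C.

**Remark 1.** This threshold is a limit of the algorithm, and is not information-theoretic. Replace $X_r^\dagger\hat U_r$ in (1) by $\frac12[X_r^\dagger\hat U_r+(\hat U_r^\dagger X_r)^{-1}]$, and do likewise in the other direction. Then Theorem 1 holds with the first term of (2) deleted, as shown at the end of Appendix A. On diagonal-light patterns, this variant has $\mathrm{Err}\to0$ whenever $\tau=O(1)$. The first term of (2) also vanishes if all groups use the same reference.

### 3.3 Performance Analysis: Rank-Deficient Groups

We now drop Assumption 1. Each group $r\ge2$ is compared with the references $m_{r-1}$ and $m_r$. It is natural to ask only that these two have full rank together.

Call a pattern *sequential* if $m_1=1$, $m_2=2$, and $m_r<r$ and $m_r\ne m_{r-1}$ for all $r\ge3$. For such a pattern, let $\Theta_\kappa$ consist of the instances $(M,B)$ that have an anchor for every cluster and satisfy
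$$\sigma_K(B)\ge\kappa\rho,\qquad \sigma_{K-1}(M_r)\ge\kappa\sqrt n\ \ (r\ge1),\qquad \sigma_K([M_{m_{r-1}},M_{m_r}])\ge\kappa\sqrt n\ \ (r\ge2).$$

**Theorem 3 (Exponential Growth).** *Fix $K\ge3$.*

*(a) There are $\kappa,c>0$, depending only on $K$, with the following property. For all $L\ge14$, $n\ge2K$ and $\rho\in(0,1]$, there are a sequential pattern and two instances in $\Theta_\kappa$ such that every estimator, on one of these instances, has*
$$\mathrm{Err}\ge c\min\Big\{1,\frac{2^{L/10}}{n\sqrt\rho}\Big\}$$
*with probability at least $1/4$. The same holds for $\mathrm{RE}$. The two instances have the same $B$ and the same anchors.*

*(b) Fix $\kappa>0$ and suppose $n\rho\ge\log N$. For every sequential pattern, a polynomial-time estimator has $\mathrm{Err}\le C^L/\sqrt{n\rho}$ with probability at least $1-1/N$ on every instance in $\Theta_\kappa$. Here $C=C(K,\kappa)$. Given the queried blocks of $P$ in place of those of $A$, this estimator has $\mathrm{Err}=0$.*

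The proof is in Appendix D. For dense graphs, Theorem 3 shows that the largest $L$ that is safe for all sequential patterns is $\Theta(\log N)$.

**Remark 2.** The pattern in part (a) is sweeping and has only two diagonal blocks. With Dirichlet memberships, Theorem 1 shows that `BeQuec` tolerates $L=o(\sqrt{N\rho})$ on this same pattern. Moreover, every group is within two queried blocks of group 1 or group 2. The exponential loss is therefore not explained by long distances in the pattern.

## 4. Conclusion

Under the model of [1], the exponential error bound for `BeQuec` can be replaced by $\sqrt{L/(N\rho)}+L^2/(N\rho)$. This rate is attained on the tridiagonal pattern, because least-squares stitching shrinks the estimate at every change of reference. When groups may have rank $K-1$, an exponential factor is necessary for every estimator. We have not determined the best base of that exponential.

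## Appendix A. Proof of Theorem 1

After some preliminaries, the proof has three steps. We expand one stitch to second order, multiply the expansions along the chain, and compute the principal angles.

### A.1 Preliminaries

We use two published facts.

- **Norm bound** [15, Corollary 3.12 and Remark 3.13]. Let $W$ be a symmetric $q\times q$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1. If $\sum_j\mathbb EW_{ij}^2\le v$ for all $i$, then $\Pr(\|W\|\ge C\sqrt v+t)\le qe^{-t^2/C}$ for all $t\ge0$.
- **Wedin's theorem** [16]. If $W$ has rank $K$ and $\|E\|\le\sigma_K(W)/4$, then the top-$K$ left singular projectors of $W$ and $W+E$ differ by at most $C\|E\|/\sigma_K(W)$ in norm. The same holds for the right projectors.

Put $\delta=d^{-1/2}$, $V_u=M_u^\top/\sqrt n$ and $E_{uv}=(A_{uv}-P_{uv})/d$. Then
$$A_{uv}/d=V_uB_0V_v^\top+E_{uv},\qquad \|V_u\|\le1,\qquad n^{-1/2}\le\delta .$$
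Let $\mathcal E$ be the event that $\|E_{uv}\|\le C\delta$ for all queried blocks and $V_u^\top V_u\succeq S/2$ for all $u$.

We have $\Pr(\mathcal E)\to1$. For the first condition, apply the norm bound to each block with $t=C\sqrt{\log N}$, using the symmetric dilation when $u\ne v$. The diagonal of $P$ contributes at most $\rho/d\le\delta^2$. The second condition follows from Hoeffding's inequality and a union bound.

We work on $\mathcal E$, with $N$ large. For a random matrix $R$, we write

- $R=O(a)$ if $\|R\|\le Ca$ on $\mathcal E$;
- $R=O_2(a)$ if $\mathbb E[1_{\mathcal E}\|R\|^2]\le Ca^2$.

Let $Z_{uv}$ be $V_u^\top E_{uv}V_v$ with the contributions of the diagonal of $A-P$ omitted. Given $M$, these matrices are centered, and they are independent for different unordered pairs $\{u,v\}$.

**Lemma 1.** *For queried blocks $(u,v)$ and $(v,w)$, we have $\mathbb E[\|Z_{uv}\|_F^2\mid M]\le C\delta^4$ and $V_u^\top E_{uv}V_v-Z_{uv}=O(\delta^2)$. Moreover:*

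*(a) $V_u^\top V_u=S+O_2(\delta)$;*

*(b) $V_u^\top E_{uv}V_v=Z_{uv}-1\{u=v\}\rho\delta^2\Psi_0+O_2(\delta^3)$;*

*(c) $V_u^\top E_{uv}E_{vw}V_w=1\{u=w\}\delta^2\Psi+O_2(\delta^3)$.*

The proof is in Appendix E.

### A.2 One Stitch

Suppose $X_r$ and $Y_r$ have full column rank. Multiplying $[X_r;Y_r]$ on the right by an invertible matrix leaves $Y_rX_r^\dagger$ and $X_rY_r^\dagger$ unchanged. For $r=T$, it multiplies $\hat U$ on the right by the same matrix. We may therefore choose the local bases freely without affecting $\mathrm{Err}$.

**Lemma 2.** *The local bases can be chosen so that the following holds. Let each of $V_u+D$ and $V_u+D'$ be one of the estimates $X_u,Y_{u-1}$, and let $m$ and $m'$ be the references used to compute them. Then:*

*(a) $D=E_{um}V_m(V_m^\top V_m)^{-1}B_0^{-1}+O(\delta^2)=O(\delta)$. Also $V_u^\top D=O_2(\delta^2)$ and $D^\top D=\delta^2S\Gamma+O_2(\delta^3)$.*

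*(b) With $\xi=S^{-1}(Z_{um'}-Z_{um})S^{-1}B_0^{-1}$,*
$$(V_u+D)^\dagger(V_u+D')=I-\delta^2\Big[1\{m\ne m'\}\Gamma+\rho\big(1\{m'=u\}-1\{m=u\}\big)\Xi\Big]+\xi+O_2(\delta^3).$$

The proof is in Appendix F. With these bases, (1) gives
$$\hat U_r=(V_r+D_r)\hat\Phi_r,\qquad \hat\Phi_T=\hat\Phi_{T+1}=I,\qquad \hat\Phi_{r^+}=F_r\hat\Phi_r.\tag{3}$$
For $r>T$, we have $V_r+D_r=Y_{r-1}$ and $F_r=X_r^\dagger Y_{r-1}$. For $r\le T$, we have $V_r+D_r=X_r$ and $F_r=Y_{r-1}^\dagger X_r$. By Lemma 2,
$$F_r=e^{-\delta^2\Gamma_r}+\xi_r+O_2(\delta^3),\tag{4}$$
and $F_r-I$ is both $O(\delta)$ and $O_2(\delta^2)$.

### A.3 Products of Stitches

**Lemma 3.** *For square matrices $F_1,\dots,F_b$ and $F'_1,\dots,F'_b$ of the same size, put*
$$s=\max_{k\le b}\Big\|\sum_{j\le k}(F_j-F_j')\Big\|,\qquad a=\sum_{j\le b}\big(\|F_j-I\|+\|F'_j-I\|\big).$$
*Then $\|F_k\cdots F_1-F'_k\cdots F'_1\|\le se^{2a}$ for all $k\le b$.*

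The proof is in Appendix G.

Consider $b$ consecutive stitches on one side of the chain, and take $F_r'=e^{-\delta^2\Gamma_r}$. The terms $Z_{r,m_r}$ with $m_r\ge r$ come from distinct unordered pairs, and so do those with $m_r<r$. The terms $Z_{r,m_{r-1}}$ split in the same way. Given $M$, the partial sums of the $\xi_r$ therefore split into four sums of independent centered terms.

Doob's $L^2$ maximal inequality and (4) give
$$s=O_2(\sqrt b\,\delta^2+b\delta^3),\qquad a=O_2(b\delta^2).\tag{5}$$
This holds for every $\tau$.

Now assume $\tau=L\delta^2=O(1)$, and put $\eta=\delta+\tau$. Since $\delta\sqrt\tau\le\eta\sqrt\delta$, Lemma 3 yields
$$\max_r\|\hat\Phi_r-\Phi_r\|=O_P(\delta\sqrt\tau)=o_P(\eta).\tag{6}$$

### A.4 Putting Together

The matrices $\Phi_r$ and their inverses are bounded, and $\Phi_r=I+O(\tau)$. Put $\Delta_r=\Phi_r-\bar\Phi$, $V=[V_1;\dots;V_L]$ and $R=\hat U-V\bar\Phi$. By (3) and (6), the $r$th block of $R$ is
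$$R_r=V_r\Delta_r+D_r+o_P(\eta),$$
uniformly in $r$. Average over $r$, using Lemma 1(a), Lemma 2(a) and $\sum_r\Delta_r=0$. This gives
$$\tfrac1LV^\top R=o_P(\eta),\qquad \tfrac1LR^\top R=\Omega_1+\delta^2S\Gamma+o_P(\eta^2),\qquad \tfrac1L\hat U^\top\hat U=\Omega_0+o_P(1).$$
We have $(I-\mathcal P)\hat U=(I-\mathcal P)R$ and $V^\top V\succeq LS/2$. Therefore
$$\mathrm{Err}^2=\operatorname{tr}\big[(\hat U^\top\hat U)^{-1}R^\top(I-\mathcal P)R\big]=\operatorname{tr}\big[\Omega_0^{-1}(\Omega_1+\delta^2S\Gamma)\big]+o_P(\eta^2).$$
Finally, $\Omega_0^{-1}S=I+O(\tau)$, $\delta^2\tau=o(\eta^2)$ and $\Omega_1=O(\tau^2)$. This proves the theorem. ∎

For Remark 1, the modified stitch is the average of $(V_u+D)^\dagger(V_u+D')$ and $[(V_u+D')^\dagger(V_u+D)]^{-1}$. Apply Lemma 2(b) in both orders, and use $F^{-1}=2I-F+O(\|F-I\|^2)$. The last remainder is $O_2(\delta^3)$. The $\Gamma$ terms cancel in the average, while the $\Xi$ and $\xi$ terms are unchanged. The rest of the proof applies as written.

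## Appendix B. Proof of Theorem 2

The hypotheses give $\sum_r\|\Gamma_r-\Gamma\|=o(L)$. By passing to subsequences, it suffices to treat bounded $\tau$ and $\tau\to\infty$.

**Bounded $\tau$.** If $L$ is bounded, then $\tau^2=o(1/d)$, and Theorem 1 gives the claim. So let $L\to\infty$. By Lemma 3,
$$\Phi_r=\exp\big(-\tau|r/L-\tfrac12|\,\Gamma\big)+o(\tau)$$
uniformly in $r$. Work in an $S$-orthonormal eigenbasis of $\Gamma$, and replace averages by integrals. Up to $o(\tau^2)$, we find that $\operatorname{tr}(\Omega_0^{-1}\Omega_1)$ equals
$$\sum_k\Bigg(1-\frac{\big(\int_{-1/2}^{1/2}e^{-\tau\lambda_k|x|}\,dx\big)^2}{\int_{-1/2}^{1/2}e^{-2\tau\lambda_k|x|}\,dx}\Bigg)=\sum_k\Big(1-\frac{\tanh(\lambda_k\tau/4)}{\lambda_k\tau/4}\Big).$$
This sum has order $\tau^2$. Hence the remainder in Theorem 1 is negligible relative to the main terms.

**Unbounded $\tau$.** We show that the output concentrates near the middle of the chain. Cut each side into windows of $\lceil d\rceil$ stitches, allowing the last window to be shorter. There are $O(\tau)$ windows.

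For window $j$, let $s_j$ and $a_j$ be the quantities in Lemma 3, now with $F'_r=e^{-\Gamma/d}$. By (5),
$$\sum_j\mathbb E[1_{\mathcal E}s_j]\le C\tau\delta+C\delta^2\sum_r\|\Gamma_r-\Gamma\|=o(\tau),\qquad \mathbb E[1_{\mathcal E}a_j^2]\le C.$$

Use the submultiplicative norm $\|F\|_S=\|S^{1/2}FS^{-1/2}\|$, for which $\|e^{-k\Gamma/d}\|_S=e^{-k\lambda_K/d}$. By Lemma 3, the product of the first $k$ stitches in window $j$ has this norm at most $e^{-k\lambda_K/d}+Cs_je^{2a_j}$. Its norm is also at most $Ce^{a_j}$. Since $k\le\lceil d\rceil$, it is thus at most
$$\exp(-k\lambda_K/d+\zeta_j),\qquad \zeta_j=C\min\{s_je^{2a_j},\,1+a_j\}.$$
For every fixed $t\ge1$, we have $\zeta_j\le Cs_je^{2t}+Ca_j^2/t$. Take expectations, let $N\to\infty$, and then let $t\to\infty$. This gives $\sum_j\zeta_j=o_P(\tau)$. Consequently,
$$\|\hat\Phi_r\|\le\exp\big(-\lambda_K|r-T|/d+o_P(\tau)\big)\quad\text{uniformly in } r.$$

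Fix $\varepsilon>0$, and call group $r$ *central* if $|r-T|\le\varepsilon L$. W.h.p., the other groups satisfy
$$\sum_{r\text{ not central}}\|\hat U_r\|^2\le CLe^{-\lambda_K\varepsilon\tau}=o(d).$$
On the first window, (5) and Lemma 3 give $\hat\Phi_r=\Phi_r+o_P(1)$ uniformly, and $\sigma_K(\Phi_r)\ge c$ there. Hence $\sigma_K(\hat U)^2\ge cd$ w.h.p.

It follows that every unit vector in $\mathrm{range}(\hat U)$ has squared mass $o(1)$ outside the central groups. In contrast, every unit vector in $\mathrm{range}(V)$ has squared mass at most $C\varepsilon$ inside them, because $V^\top V\succeq LS/2$. All principal cosines are therefore at most $C\sqrt\varepsilon+o(1)$.

Since $\varepsilon$ is arbitrary, $\mathrm{Err}^2\to K$ in probability. The stated formula has the same limit. ∎

## Appendix C. Proof of Corollary 1

By definition, $\log\det\Phi_{r^+}=\log\det\Phi_r-\operatorname{tr}(\Gamma_r)/d$. When $L\to\infty$, one side of the chain has the property
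$$|\log\det\Phi_r-\log\det\Phi_{r'}|\ge c_1\tau\quad\text{for all $r,r'$ on that side with }|r-r'|\ge L/5,\tag{7}$$
for a constant $c_1>0$.

For the tridiagonal pattern, $\Gamma_r$ equals $\Gamma+\rho\Xi$ on one side and $\Gamma-\rho\Xi$ on the other. One of these has trace at least $\operatorname{tr}\Gamma$, which gives (7). For the other patterns, the reference changes at least once in every $h$ steps, and the $\Xi$ terms contribute $o(\tau)$.

Set $\tau_1=\max\{1,4K/c_1\}$.

**The case $\tau\le\tau_1$.** Theorem 1 gives the upper bound. If $L\le\sqrt d$, then $\tau^2\le1/d$, and the first term in Theorem 1 gives the lower bound.

Otherwise (7) applies. The $\Phi_r$ and their inverses are bounded, so $\|\Phi_r-\Phi_{r'}\|\ge c\tau$ for a positive fraction of all pairs. Hence $\operatorname{tr}(\Omega_0^{-1}\Omega_1)\ge c\tau^2$, and Theorem 1 again gives the lower bound.

**The case $\tau>\tau_1$.** The upper bound is trivial. Since $F_r=I+O(\delta)$, we have
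$$\log\det F_r=\operatorname{tr}(F_r-I)+O(\|F_r-I\|^2).$$
By (4) and (5),
$$\max_r|\log\det\hat\Phi_r-\log\det\Phi_r|=O_P(\sqrt L\,\delta^2+L\delta^3)=o_P(\tau).\tag{8}$$

Suppose $\mathrm{Err}\le c_0$, and write $\hat{\mathcal P}V=\hat UG$. Then $\|\hat UG-V\|_F^2\le c_0^2L$. So at least $3L/4$ groups satisfy $\|\hat U_rG-V_r\|\le2c_0$.

If $c_0$ is a small enough constant, (3) shows that these groups have $\|\hat\Phi_rG-I\|\le1/2$. Their values of $\log\det\hat\Phi_r$ then differ by at most $K\log3$. Two of them lie on the side used in (7), at distance at least $L/5$. Since $c_1\tau>4K$, this contradicts (7) and (8) w.h.p. Thus $\mathrm{Err}>c_0$ w.h.p.

**Memberships.** The columns of $\hat M^\top$ lie in $\mathrm{range}(\hat U)$. Hence, on $\mathcal E$,
$$\mathrm{RE}\ge N^{-1/2}\|(I-\hat{\mathcal P})M^\top\|_F\ge c\,\mathrm{Err}.$$
This also proves that $L=o(\sqrt N)$ is necessary when $\rho$ is fixed.

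For sufficiency, let $\rho$ be fixed and $L=o(\sqrt N)$. Lemma 2(a) and Hoeffding's inequality show that, w.h.p., every row of every $\sqrt nD_r$ has norm $O(\sqrt{\log N/n})$. By (6), $\hat\Phi_r=I+o_P(1)$ uniformly. Returning to the orthonormal basis used by the algorithm multiplies $\hat U$ by a matrix $G$ with $\|G\|,\|G^{-1}\|\le C$. Thus row $i$ of $\sqrt n\,\hat U$ is $\mathbf m_i^\top G+o_P(1)$, uniformly in $i$.

A Dirichlet law has full support, so each vertex of the simplex is within $o_P(1)$ of some $\mathbf m_i$. We now use the robustness theorem for SPA [14, Theorem 3]. Suppose that $G$ and $G^{-1}$ are bounded, and that the input rows are within $\epsilon\le c$ of convex combinations of the rows of $G$, with each row of $G$ among these combinations. Then SPA returns the rows of $G$, in some order, to within $C\epsilon$.

Here $\epsilon=o_P(1)$. It follows that the columns of $\hat M$ are $\Pi\mathbf m_i+o_P(1)$ uniformly, for one permutation $\Pi$. ∎

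## Appendix D. Proof of Theorem 3

### D.1 A Linkage That Doubles Displacements

For $t\in[0,1]$, define $t_0=t$ and $t_{j+1}=2t_j/(1+t_j)$. Then
$$t_j=\frac{2^jt}{1+(2^j-1)t}$$
is nondecreasing in $j$. The numbers $s_j=1+t_j$ lie in $[1,2]$ and satisfy $s_{j+1}+2/s_j=3$.

Let $k=\lfloor(L-4)/10\rfloor\ge1$. We assign a reference $m_r$ and a vector $w_r\in\mathbb R^2$ to each group $r\le10k+3$. Start with $m_1=1$, $m_2=2$, $w_1=(1,0)$ and $w_2=(0,1)$. Continue as in the table, for $j=0,1,\dots$

| $r$ | $m_r$ | $w_r$ | $\langle w_r,w_{m_{r-1}}\rangle$ | $\langle w_r,w_{m_r}\rangle$ | $\lvert\det(w_{m_{r-1}},w_{m_r})\rvert$ |
|---|---|---|---|---|---|
| $5j+3$ | $1$ | $(1,s_j)$ | $3$ if $j\ge1$; $1+t$ if $j=0$ | $1$ | $1$ |
| $5j+4$ | $5j+3$ | $(-1,2/s_j)$ | $-1$ | $1$ | $s_j$ |
| $5j+5$ | $5j+4$ | $(s_j,-1)/(s_j+2/s_j)$ | $0$ | $-1$ | $s_j+2/s_j$ |
| $5j+6$ | $2$ | $(2/s_j,1)$ | $0$ | $1$ | $1$ |
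| $5j+7$ | $5j+6$ | $(s_j/2,0)$ | $0$ | $1$ | $2/s_j$ |

For $r\ge10k+4$, let $m_r$ alternate as $2,1,2,\dots$. The resulting pattern is sequential.

All the vectors have norm in $[1/3,3]$, and all the determinants in the table are at least 1. The only listed inner product that depends on $t$ is $\langle w_3,w_2\rangle$.

### D.2 The Instances

Let $z_1,\dots,z_{K-1}$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$. Identify $\mathbb R^2$ with the span of $z_1,z_2$. Put $q=\lfloor n/(2K)\rfloor\ge n/(4K)$.

In a group $r\le10k+3$, the memberships have the form $\mathbf m_i=\mathbf 1/K+x_i/(3K)$. There are $q$ nodes at each of
$$x_i=\pm w_r,\ \pm z_3,\ \dots,\ \pm z_{K-1},$$
and the remaining nodes have $x_i=0$. These memberships lie in the simplex because $\|x_i\|\le3$. Each later group has $q$ anchors of every cluster, and its remaining nodes have membership $\mathbf 1/K$.

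Call this matrix $M(t)$, and take $B=\frac\rho4(I+\mathbf 1\mathbf 1^\top)$. For $r\le10k+3$,
$$M_rM_r^\top=\frac n{K^2}\mathbf 1\mathbf 1^\top+\frac{2q}{9K^2}\Big(w_rw_r^\top+\sum_{l\ge3}z_lz_l^\top\Big).$$
For the later groups, $M_rM_r^\top\succeq qI$.

If $w,w'$ are the vectors of the two references of a group, then $ww^\top+w'w'^\top$ has determinant at least 1 and trace at most 18 on $\mathbb R^2$. Its eigenvalues there are at least $1/18$. Hence $(M(t),B)\in\Theta_\kappa$ for a $\kappa$ depending only on $K$.

### D.3 Lower Bound

We compare $M(0)$ and $M(t)$ for $t=\min\{2^{-k},(n^2\rho)^{-1/2}\}$.

*The observations are close.* We have $P(i,j)=\frac\rho4(1+\mathbf m_i^\top\mathbf m_j)\in[\rho/4,\rho/2]$. Within the first $10k+3$ groups,
$$\mathbf m_i^\top\mathbf m_j=\frac1K+\frac{\langle x_i,x_j\rangle}{9K^2}.$$
The later groups are compared only with groups 1 and 2, and none of these depends on $t$. So the only queried block that changes is $(3,2)$. Its entries change by at most $\rho t/36$.

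The Kullback–Leibler divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(p')$ is at most $(p-p')^2/(p'(1-p'))$. The total divergence is therefore at most $8n^2\rho t^2/36^2<1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

*The targets are far apart.* Since $t\le2^{-k}$, we have $2^{k-2}t\le t_{k-1}\le1/2$. For $0\le j<k$, it follows that
$$t_{j+k}-t_j\ge t_k-t_{k-1}=t_{k-1}\frac{1-t_{k-1}}{1+t_{k-1}}\ge\frac{2^kt}{12}.$$
For each such $j$, match the $q$ nodes at $+w_r$ in group $r=5j+3$ with the corresponding nodes in group $5(j+k)+3$. This gives $kq\ge cN$ disjoint pairs.

Matched nodes have the same membership in $M(0)$. Every vector in $\mathrm{range}(M(0)^\top)$ therefore takes equal values on each pair. On the other hand, the vector $y=M(t)^\top z_2$ differs by at least $2^kt/(36K)$ across each pair. Thus
$$\mathrm{dist}\big(y,\mathrm{range}(M(0)^\top)\big)\ge c\sqrt N\,2^kt.$$

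Since $\|y\|\le\sqrt N$, the two ranges are at distance at least $c2^kt$ in $\mathrm{Err}$. For every permutation $\Pi$, we also have
$$\|M(t)-\Pi M(0)\|_F\ge\|y-M(0)^\top\Pi^\top z_2\|\ge c\sqrt N\,2^kt.$$

Both losses obey the triangle inequality. We now apply Le Cam's two-point argument [17, Chapter 2]. The events that an estimate is closer than half the separation to one target, or to the other, are disjoint. Since the total variation distance is at most $1/2$, one of them fails with probability at least $1/4$ under its own instance. As $2^k\ge2^{L/10}/3$, this proves (a).

### D.4 Upper Bound

Use $V_u$, $E_{uv}$ and $\delta$ from Appendix A, with $B_0=B/\rho$. By the norm bound, all queried blocks have $\|E_{uv}\|\le C\delta$ with probability at least $1-1/N$. We may assume that $C^L\delta$ is small, since otherwise the claim follows from $\mathrm{Err}\le\sqrt K$ after enlarging $C$.

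The principal submatrix $\bar A$ of $A/d$ on groups 1 and 2 is fully observed. Let $\hat W=[\hat U_1;\hat U_2]$ be its top-$K$ left singular vectors, and put $\hat\Lambda=\hat W^\top\bar A\hat W$.

By Wedin's theorem, there is a matrix $G$ such that $[V_1;V_2]G$ is orthonormal and within $C\delta$ of $\hat W$. Both $G$ and $G^{-1}$ are bounded. Put $U_r=V_rG$ and $\Lambda=G^{-1}B_0G^{-\top}$. Then $P_{uv}/d=U_u\Lambda U_v^\top$ and $\|\hat\Lambda-\Lambda\|\le C\delta$.

For $r=3,\dots,L$, with $u=m_{r-1}$ and $v=m_r$, set
$$\hat U_r=d^{-1}[A_{ru},A_{rv}]\big(\hat\Lambda[\hat U_u^\top,\hat U_v^\top]\big)^\dagger .$$
The matrix $\Lambda[U_u^\top,U_v^\top]$ has $K$th singular value at least $c$. So this formula returns $U_r$ exactly when there is no noise.

With noise, let $e_r=\max_{l\le r}\|\hat U_l-U_l\|$. The pseudo-inverse is Lipschitz near a well-conditioned matrix of full row rank. Hence $e_r\le C(\delta+e_{r-1})$ whenever $\delta+e_{r-1}\le c$. Induction gives $e_L\le C^L\delta$.

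Finally, $\sigma_K([U_1;\dots;U_L])\ge1$, so $\mathrm{Err}\le\sqrt{KL}\,e_L$. This proves (b). ∎

## Appendix E. Proof of Lemma 1

Write $\epsilon_{ij}=A(i,j)-P(i,j)$. In the sums below, $i$, $j$ and $l$ range over groups $u$, $v$ and $w$, respectively.

Part (a) is the variance bound for an average of $n$ bounded i.i.d. matrices.

Next, $Z_{uv}=(nd)^{-1}\sum_{i\ne j}\epsilon_{ij}\mathbf m_i\mathbf m_j^\top$. Its conditional second moment is at most $Cn^2\rho/(nd)^2\le C\delta^4$. The omitted terms occur only when $u=v$, and their sum is
$$-\frac{\rho}{d}\cdot\frac1n\sum_i(\mathbf m_i^\top B_0\mathbf m_i)\mathbf m_i\mathbf m_i^\top .$$
This is $O(\delta^2)$, and it equals $-\rho\delta^2\Psi_0+O_2(\delta^3)$. This proves (b) and the first two claims.

For (c), deleting the entries $\epsilon_{ii}$ changes each $E$ block by $O(\delta^2)$. It therefore changes the product by $O(\delta^3)$. What remains is
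$$\frac1{nd^2}\sum_{i\ne j,\ l\ne j}\epsilon_{ij}\epsilon_{jl}\,\mathbf m_i\mathbf m_l^\top .$$

Given $M$, a term with $i\ne l$ contains two distinct independent centered variables. It is uncorrelated with every other such term, except possibly its reversal $(l,j,i)$. These terms together have second moment at most $2n^3\rho^2/(nd^2)^2\le2\delta^6$.

Terms with $i=l$ occur only when $u=w$. Their total has conditional variance at most $Cn^2\rho/(nd^2)^2\le C\delta^8$. With $p_{ij}=\mathbf m_i^\top B_0\mathbf m_j$, its conditional mean is
$$\delta^2\cdot\frac1{n^2}\sum_{i\ne j}p_{ij}(1-\rho p_{ij})\mathbf m_i\mathbf m_i^\top .$$
The last average has expectation $\Psi+O(1/n)$. Its variance is $O(1/n)$, because the summands are bounded and only $O(n^3)$ pairs of them share a node. This proves (c). ∎

## Appendix F. Proof of Lemma 2

We first record a substitution rule. On $\mathcal E$,
$$\|(V_v^\top V_v)^{-1}-S^{-1}\|\le C\|V_v^\top V_v-S\|.$$
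The right side depends only on $M$ and is $O_2(\delta)$. Its product with an $O(\delta^2)$ matrix is $O_2(\delta^3)$. By the conditional bound in Lemma 1, so is its product with any $Z_{uv}$. In such products we may therefore replace Gram matrices by their expectations.

**Choice of basis.** Fix a step $r$ with reference $m=m_r$. Put
$$\bar V=[V_r;V_{r+1}],\qquad \bar E=[E_{rm};E_{r+1,m}],\qquad H=B_0V_m^\top.$$
Up to scale, the matrix being decomposed is $W=\bar VH+\bar E$. The $K$ nonzero singular values of $\bar V$ and of $H$ lie in $[c,C]$, and $H^\dagger=V_m(V_m^\top V_m)^{-1}B_0^{-1}$.

By Wedin's theorem, the top right singular space of $W$ has a basis $Q=H^\dagger+O(\delta)$ with $HQ=I$. As a basis of the top left singular space, choose
$$[X_r;Y_r]=WQ=\bar V+\bar EQ.$$
For $u\in\{r,r+1\}$, the error is then
$$D=E_{um}Q=E_{um}H^\dagger+O(\delta^2).$$
This is the first claim in (a). Together with Lemma 1(c), it gives
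$$D^\top D'=1\{m=m'\}\,\delta^2S\Gamma+O_2(\delta^3).\tag{9}$$
This includes the case $D'=D$.

**Second-order term.** The top right singular space is also spanned by $W^\top WQ$. Multiply this matrix on the right by $(\bar V^\top WQ)^{-1}$. Since $WQ=\bar V+O(\delta)$, we obtain the basis
$$H^\top+J+O(\delta^2),\qquad J=\bar E^\top\bar V(\bar V^\top\bar V)^{-1}=O(\delta).$$
Imposing the normalization $HQ=I$ gives
$$Q=H^\dagger+J(HH^\top)^{-1}-H^\dagger HJ(HH^\top)^{-1}+O(\delta^2).$$

Multiply on the left by $V_u^\top E_{um}$, and consider the four terms in turn.

1. The first is evaluated by Lemma 1(b).
2. For the second, Lemma 1(c) gives
$$V_u^\top E_{um}\bar E^\top\bar V=\sum_{w\in\{r,r+1\}}V_u^\top E_{um}E_{mw}V_w=\delta^2\Psi+O_2(\delta^3).$$
3. The third is $O_2(\delta^3)$, because $V_u^\top E_{um}H^\dagger=O_2(\delta^2)$ and $J=O(\delta)$.
4. The fourth is $O(\delta^3)$.

Therefore
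$$V_u^\top D=Z_{um}S^{-1}B_0^{-1}-1\{m=u\}\rho\delta^2S\Xi+\tfrac12\delta^2\Psi S^{-1}(B_0SB_0)^{-1}+O_2(\delta^3).\tag{10}$$
Equations (9) and (10) complete the proof of (a).

**The stitch.** With $X=V_u+D$, we have
$$X^\dagger(V_u+D')=I+(X^\top X)^{-1}\big[V_u^\top D'-V_u^\top D+D^\top D'-D^\top D\big].$$
The third term of (10) is the same for $D$ and $D'$, so it cancels. By (9) and (10), the bracket equals
$$S\xi-\delta^2S\Big[1\{m\ne m'\}\Gamma+\rho\big(1\{m'=u\}-1\{m=u\}\big)\Xi\Big]+O_2(\delta^3).$$
Finally, $(X^\top X)^{-1}=(V_u^\top V_u)^{-1}+O(\delta)$. The substitution rule now gives (b). ∎

## Appendix G. Proof of Lemma 3

Fix $k$. Let $\Sigma_j=\sum_{i\le j}(F_i-F_i')$, $G_j=F_k\cdots F_{j+1}$ and $G_j'=F'_{j-1}\cdots F'_1$, where empty products equal $I$. Telescoping and then summing by parts gives
$$\begin{aligned}F_k\cdots F_1-F_k'\cdots F_1'&=\sum_{j\le k}G_j(\Sigma_j-\Sigma_{j-1})G_j'\\&=\Sigma_kG_k'+\sum_{j<k}G_{j+1}\big[(F_{j+1}-I)\Sigma_j-\Sigma_j(F_j'-I)\big]G_j'.\end{aligned}$$
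We have $\|G_k'\|\le e^a$ and $\|G_{j+1}\|\,\|G_j'\|\le e^a$. The norm of the right side is therefore at most $s(1+a)e^a\le se^{2a}$. ∎
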